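\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\E}{\mathrm{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Exact Information Evaluation with $C$ Labels and Constantly Many States: Beating a Spammer Takes $\Theta(9^C)$ Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
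\maketitle

\begin{abstract}
Two agents rate a fixed number of items on a scale with $C$ labels, and each item has a hidden ground truth with $k$ states. When $k=C$, Kong's scoring rule based on Determinant based Mutual Information (DMI) compares the agents with $2C$ tasks. It is \emph{sound}: the expected difference of the scores is a non-negative multiple of the difference of an information-monotone quality. This paper determines what soundness costs when $k<C$, as when a five-star scale describes products that are either good or bad.

We prove that under every sound rule with fewer than $9^{C-k}$ tasks, a \emph{spammer}, who always gives the same answer, ties in expectation with every opponent, including one who reports the ground truth. This holds for every quality measure, even if the rule knows the prior and sees the ground truth. Conversely, for conditionally independent reports, we construct a detail-free sound rule that compares a given pair of agents with $(2k+1)9^{C-1}$ tasks and no verification. Its quality is Sibson's mutual information of order three, and with two informative peers a spammer loses to almost every opponent. The task complexity is therefore $\Theta(9^C)$ for each fixed $k$. If ties are allowed whenever an agent leaves a label unused, $2C+2k$ tasks suffice.

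The lower bound comes from a tripling lemma for polynomials whose \emph{sign} respects garbling. Each extra label of each agent multiplies the required degree by three.
\end{abstract}

\section{Introduction}

A platform that collects ratings wants to know which raters are good, and it usually cannot check their answers. Kong \cite{kong20} calls this problem \emph{information evaluation} and solves it with Determinant based Mutual Information (DMI). Suppose that the ground truth and the reports all take $C$ values, and that the reports are independent given the ground truth. With $2C$ tasks, her scoring rule satisfies
\begin{equation}\label{eq:sound}
\E[\text{score}_1-\text{score}_2]=\lambda\cdot(\text{Quality}_1-\text{Quality}_2),\qquad \lambda\ge 0,
\end{equation}
where an agent's quality is the squared DMI between her report and the ground truth. We call a rule \emph{sound} if it satisfies \eqref{eq:sound} for some quality that garbling cannot increase. The multiplier $\lambda$ may depend on the whole instance. Thus soundness only asks that the worse agent is never ahead in expectation and that equally good agents tie.

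A determinant needs a square matrix, but rating scales are often finer than the facts behind them. Referees give one of ten scores to a proof that is either correct or wrong. Whether variables with supports of different sizes can be handled is raised as an open direction in \cite{kong20}. For dominantly truthful payments, Kong \cite{kong26} recently gave a negative answer: a polynomial dependence measure that obeys the data processing inequality is zero when the processed variable has the larger support. That theorem leaves evaluation open, because \eqref{eq:sound} constrains only the \emph{sign} of an expectation and the quality need not be a polynomial. Let the ground truth have $k<C$ states. We ask two questions.

\begin{itemize}
\item Existence: can a sound rule with finitely many tasks rank an accurate agent above a \emph{spammer}, who gives the same answer to every task?
\item Task complexity: if so, how many tasks does it need?
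\end{itemize}

\paragraph{Main contribution} Such rules exist, and for every fixed $k$ they need $\Theta(9^C)$ tasks.

\begin{itemize}
\item Lower bound (Theorem~\ref{thm:lower}). Under a sound rule with fewer than $9^{C-k}$ tasks, an agent who uses at most $k$ labels ties with everybody. This covers both the spammer and the agent who reports the ground truth. The quality is arbitrary, and the rule may know the prior and see the ground truth.
\item Upper bound (Theorem~\ref{thm:upper}). For conditionally independent reports, the \emph{Cube-Root Rule} compares a given pair of agents with $(2k+1)9^{C-1}$ tasks. It needs neither the prior nor verification, and it is sound for Sibson's mutual information of order three with the ground truth. Given two informative peers, ties have measure zero whichever labels the two agents use, unless both are spammers.
\end{itemize}

For a binary ground truth, DMI needs $4$ tasks on a binary scale. A sound rule that ever beats a spammer needs at least $729$ tasks on a five-point scale, and more than $43$ million on a ten-point scale.

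The results also limit improvements in the original model $k=C$. There DMI gives quality zero to everyone who leaves a label unused. A sound rule that separates two agents who each use at most $r$ labels needs $9^{C-r}$ tasks. For $r=2$, a three-agent rule, whose quality is measured against the third agent, is within a factor of $27$ of this bound. The lower bound for $r$ labels does not even need a quality measure. It holds for every rule that treats the two agents alike and under which no lie turns an expected loss into an expected win.

All of these results concern exact guarantees in expectation with a fixed number of tasks, as in \eqref{eq:sound}. They do not restrict approximate guarantees or sequential sampling.

\paragraph{Main technical contribution} The expected score difference is a polynomial whose degree in each agent's behavior is at most the number of tasks. We discard the factors that do not affect its sign and call the rest its \emph{core}. Then we restrict the core to agents who leave one more label unused. A factor that changes sign after this restriction has odd multiplicity. If it depends on the restricted agent, monotonicity forbids multiplicity one. So its multiplicity is at least three, and taking the core again divides the degree by three. This step can be repeated for every extra label of both agents. It also suggests the construction: the polynomial that eliminates the radicals from a sum of cube roots becomes a perfect cube whenever one of the roots is set to zero.

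\subsection{Roadmap}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:core} defines the core and proves the tripling lemma. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} presents the Cube-Root Rule and three variants. Section~\ref{sec:con} lists what remains open.

\section{Related work}

\paragraph{Information elicitation} Kong and Schoenebeck \cite{ks19} reduce truthful elicitation to paying an information-monotone measure. DMI \cite{kong20} and volume mutual information \cite{kong22} implement this with finitely many tasks. Aznag et al.\ \cite{aznag} show that squared DMI is the only such measure, up to scale, for binary reports and four or five tasks. They also obtain other measures from a random number of tasks.

The closest work is \cite{kong26}. It proves that a polynomial measure that is monotone and zero at independence vanishes whenever a label is unused. It deduces that $2C$ tasks are optimal, and that no finite number suffices for the agent with the larger support. Our Lemma~\ref{lem:unused} adapts the split-and-merge argument of \cite[Lemma 3.2]{kong26} from monotone values to monotone signs. Under this weaker hypothesis the impossibility is false, and an exponential bound takes its place (Table~\ref{tab}).

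\paragraph{Information evaluation} Besides \cite{kong20}, Liu, Wang and Chen \cite{lwc} evaluate forecasts against noisy peers, and Burrell and Schoenebeck \cite{bs} study how well peer prediction payments measure quality. Chen et al.\ \cite{cfky} score the reliability of data with Gram determinants. To the best of our knowledge, neither a sound finite-task rule that beats a spammer when $k<C$, nor an exponential task lower bound for evaluation, was known.

\begin{table}[htb]
\centering
\small
\begin{tabular}{llll}
\toprule
Source & Supports & Guarantee & Tasks\\
\midrule
\cite{kong20} & $k=C$ & sound, beats a spammer & $2C$\\
\cite{kong26} & $k<C$ & nonzero monotone dependence measure & impossible\\
\midrule
Theorem~\ref{thm:lower} & $k<C$ & sound, beats a spammer & $\ge 9^{C-k}$\\
Theorem~\ref{thm:upper} & $k\le C$ & sound, beats a spammer & $(2k+1)9^{C-1}$\\
Proposition~\ref{prop:linear} & $k\le C$ & sound, ties if a label is unused & $2C+2k$\\
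\bottomrule
\end{tabular}
\caption{Task complexity. The last two rows compare one pair of agents using two informative peers.}
\label{tab}
\end{table}

\paragraph{Algebraic tools} McCormack \cite{mcc} relates the sample size of an unbiased test to the degree of a polynomial that separates the hypotheses. Our lower bound is a degree bound of this kind. Removing radicals by multiplying conjugates is classical. Nie, Parrilo and Sturmfels \cite{nps} use it for sums of square roots, where the conjugates are real and create further sign changes. Cube roots avoid this. The quality we use is due to Sibson \cite{sibson}. The matrix identity in Lemma~\ref{lem:moments} comes from the standard spectral method for three conditionally independent observations \cite{chang}.

\section{Scoring Rules for Multi-task Information Evaluation}\label{sec:model}

\paragraph{Basic Notations} We write $[m]=\{1,\dots,m\}$, $\one$ for the all-ones vector, $e_x$ for a standard basis vector, and $\adj(M)$ for the adjugate of $M$. A \emph{transition matrix} is a non-negative matrix, not necessarily square, with row sums one. A polynomial on a polytope is a real polynomial on its affine hull. Interiors, neighborhoods and measure are relative to that hull.

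\paragraph{The setting} There are $n$ agents and $T$ independent, identically distributed tasks. Each task has a ground truth $G\in[k]$, where $k\ge2$, drawn from a prior $\pi$ with full support. Each agent $i$ reports a label $X_i\in[C]$, where $C\ge 2$. Apart from allowing $k\ne C$, the assumptions are those of \cite{kong20}.

\begin{assumption}[Consistent and conditionally independent reports]
Each agent has a $k\times C$ transition matrix, her \emph{channel}, which is the same for all tasks. Given $G$, the reports are independent, and each is drawn from row $G$ of its agent's channel.
\end{assumption}

We compare agents $1$ and $2$. Their channels are $A$ and $B$, with columns $a_x$ and $b_x$. The other agents are \emph{peers}. The prior and the peers' channels form the \emph{environment}.

If $S$ is a transition matrix, then $AS$ is a \emph{garbling} of $A$ \cite{blackwell}. It is the channel of an agent who passes her answers through the strategy $S$. The channel $A$ \emph{uses} label $x$ if $a_x\neq0$. A \emph{spammer} uses one label. For $k\le C$, the \emph{perfect} channel $I$ reports $G$ itself, and a channel is \emph{informative} if it has rank $k$.

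Let $\K_j$ be the polytope of $k\times j$ transition matrices. By appending zero columns we regard $\K_1\subset\K_2\subset\dots\subset\K_C$. The interior of $\K_j$ consists of the matrices whose first $j$ columns are strictly positive.

\paragraph{Scoring rules} A \emph{scoring rule} maps the reports on the $T$ tasks to real scores $s_1,s_2$. Any scores given to the peers play no role. The rule is \emph{detail-free} if it does not depend on the prior or the channels. In a fixed environment, its \emph{margin} is
\[D(A,B):=\E[s_1-s_2].\]
The agents \emph{tie} if $D(A,B)=0$, and agent $1$ \emph{beats} agent $2$ if $D(A,B)>0$.

\begin{definition}[Soundness]
A \emph{quality} is a function $Q:\K_C\to\mathbb R$ with $Q(AS)\le Q(A)$ for every $C\times C$ transition matrix $S$. A rule is \emph{sound} in an environment if there is a quality $Q$ such that, for all $A,B\in\K_C$,
\[D(A,B)>0\ \Rightarrow\ Q(A)>Q(B),\qquad D(A,B)<0\ \Rightarrow\ Q(A)<Q(B).\]
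\end{definition}

This restates \eqref{eq:sound}. The quality may depend on the environment and need not be continuous. The next definition does not mention a quality.

\begin{definition}[Ordinal truthfulness]
A rule is \emph{ordinally truthful} in an environment if, for all $A,B,S$,
\begin{enumerate}
\item neither $D(A,B)<0<D(AS,B)$ nor $D(A,B)>0>D(A,BS)$ holds; and
\item $D(A,B)D(B,A)\le0$.
\end{enumerate}
\end{definition}

The first condition says that no lie turns an expected loss into an expected win. This is much weaker than dominant truthfulness, since a lie may still change the size of the margin. The second condition holds for every rule that treats the two agents symmetrically. A sound rule satisfies both. For example, $D(A,B)<0<D(AS,B)$ would give $Q(A)<Q(B)<Q(AS)$.

The link between tasks and degree is standard (see \cite{kong22,kong26}).

\begin{observation}\label{obs:poly}
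The margin of a $T$-task rule is a polynomial of degree at most $T$ in $A$ and at most $T$ in $B$. This remains true if the rule knows the environment and sees the ground truth. Conversely, every polynomial of degree at most $T$ in the joint distribution of one task's reports has an unbiased estimator from $T$ tasks.
\end{observation}

Indeed, the probability of any outcome of all ground truths and reports is a constant times $T$ entries of $A$ and $T$ entries of $B$. For the converse, estimate each monomial by a product of indicators on distinct tasks.

\section{The Core of a Polynomial}\label{sec:core}

This section develops the tool for the lower bound. We need one form of the sign-changing criterion of real algebraic geometry \cite[Section 4.5]{bcr}. Appendix~\ref{app} gives a short proof.

\begin{fact}\label{fact:sign}
Let $p$ be an irreducible polynomial that takes both signs on a polytope, and let $q$ be a polynomial not divisible by $p$. Then some interior point has $p=0$ and $q\ne0$.
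\end{fact}

Since $p$ is prime, we can take products to make finitely many such polynomials $q$ nonzero at the same point. One of them may be any nonzero partial derivative of $p$, because it has lower degree. In particular, suppose that $f=p^mq$ with $m$ odd and $p\nmid q$. Then there is an interior point with $p=0$, $\nabla p\ne0$ and $q\ne0$, and $f$ takes both signs in every neighborhood of that point.

\begin{definition}[Core]
Let $f$ be a nonzero polynomial on a polytope. An irreducible factor of $f$ is \emph{essential} if it has odd multiplicity and takes both signs on the polytope. The \emph{core} of $f$ is the product of its essential factors, each taken once, with the sign chosen so that
\[f=\core(f)\cdot h,\qquad h\ge0\text{ on the polytope}.\]
\end{definition}

The sign can be chosen in this way because the quotient is a product of squares and of factors that do not change sign. The core is defined up to a positive constant. If $f$ takes both signs, then it has an essential factor.

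Let $\mathcal Y$ be a polytope, possibly a point. A polynomial $f(A,y)$ on $\K_j\times\mathcal Y$ is \emph{sign-monotone in $A$} if $f(A,y)<0<f(AS,y)$ never holds for a $j\times j$ transition matrix $S$. This property passes to the restriction of $f$ to $\K_{j-1}\times\mathcal Y$.

\begin{lemma}\label{lem:core}
Let $f$ and $f'$ be nonzero polynomials on the same polytope.
\begin{description}
\item[Invariance] If $ff'\ge0$ on the polytope, then $f$ and $f'$ have the same core.
\item[Monotonicity] If $f$ is sign-monotone in $A$, then so is $\core(f)$.
\end{description}
\end{lemma}

\begin{proof}
If $ff'\ge0$, then $ff'$ has no essential factor, by the remark after Fact~\ref{fact:sign}. So each irreducible polynomial that takes both signs has multiplicities of the same parity in $f$ and $f'$. The two cores are therefore proportional, and $ff'\ge0$ forces the constant to be positive.

Now write $f=gh$ with $g=\core(f)$, and suppose that $g(A,y)<0<g(AS,y)$. This is an open condition on $(A,S,y)$. The product $h(A,y)h(AS,y)$ is a nonzero polynomial in $(A,S,y)$, as one sees by taking $S$ to be the identity. After a small perturbation both values of $h$ are thus positive. Then $f(A,y)<0<f(AS,y)$, a contradiction.
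\end{proof}

The next lemma says that a sign-monotone polynomial cannot have a simple zero among the channels that leave a label unused.

\begin{lemma}[Unused label]\label{lem:unused}
Let $F$ be a sign-monotone polynomial on $\K_j$, and let $A$ be an interior point of $\K_{j-1}$ with $F(A)=0$. Then the gradient of $F|_{\K_{j-1}}$ vanishes at $A$.
\end{lemma}

\begin{proof}
Let $L$ be the differential of $F$ at $A$, and suppose that $L$ is nonzero on the directions parallel to $\K_{j-1}$. For any real $s$ we can then pick such a direction $H$ with $L(H)=s$. For small $\varepsilon>0$, the point $A_\varepsilon=A+\varepsilon H$ lies in $\K_{j-1}$ and
\[F(A_\varepsilon)=\varepsilon s+O(\varepsilon^2).\]
Fix a label $x<j$, and define the linear function $\ell_x(c)=L\big(c\,(e_j-e_x)^\top\big)$ for $c\in\mathbb R^k$.

\emph{Merging.} Let $c\ge0$. Since $a_x$ is strictly positive, $A'_\varepsilon=A_\varepsilon+\varepsilon c\,(e_j-e_x)^\top$ lies in $\K_j$ for small $\varepsilon$. Merging label $j$ into label $x$ garbles $A'_\varepsilon$ into $A_\varepsilon$, and $F(A'_\varepsilon)=\varepsilon(s+\ell_x(c))+O(\varepsilon^2)$. If $\ell_x(c)<0$, the choice $s=-\ell_x(c)/2$ gives $F(A'_\varepsilon)<0<F(A_\varepsilon)$, which is forbidden. Hence $\ell_x(c)\ge0$ for all $c\ge0$.

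\emph{Splitting.} Let $S_\varepsilon$ replace label $x$ by label $j$ with probability $\varepsilon$. Then $F(A_\varepsilon S_\varepsilon)=\varepsilon(s+\ell_x(a_x))+O(\varepsilon^2)$. If $\ell_x(a_x)>0$, the choice $s=-\ell_x(a_x)/2$ gives $F(A_\varepsilon)<0<F(A_\varepsilon S_\varepsilon)$, which is also forbidden. Hence $\ell_x(a_x)=0$.

So $\ell_x$ has non-negative coefficients and vanishes at a strictly positive vector, which forces $\ell_x=0$. For all $x,x'<j$ and all $c$, we get
\[L\big(c\,(e_x-e_{x'})^\top\big)=\ell_{x'}(c)-\ell_x(c)=0.\]
These matrices span the directions parallel to $\K_{j-1}$, a contradiction.
\end{proof}

\begin{lemma}[Tripling]\label{lem:triple}
Let $f$ on $\K_j\times\mathcal Y$ be sign-monotone in $A$, and suppose that its restriction $f_0$ to $\K_{j-1}\times\mathcal Y$ is nonzero. If $p$ is an essential factor of $f_0$ that depends on $A$, then $p^3$ divides the restriction of $\core(f)$.
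\end{lemma}

\begin{proof}
Let $g=\core(f)$, and let $g_0$ be its restriction. Then $g_0$ divides $f_0$, so it is nonzero. Also $f_0g_0\ge0$. By invariance, $p$ has odd multiplicity in $g_0$.

Suppose that this multiplicity is one, so that $g_0=pq$ with $p\nmid q$. Let $\partial p$ be a nonzero partial derivative of $p$ in a coordinate of $A$. Fact~\ref{fact:sign} gives an interior point $(A,y)$ of $\K_{j-1}\times\mathcal Y$ with $p=0$ and $q\,\partial p\ne0$. At this point $g_0=0$ and $\partial g_0=q\,\partial p\ne0$. But $g(\cdot,y)$ is sign-monotone by Lemma~\ref{lem:core}, so this contradicts Lemma~\ref{lem:unused}. The multiplicity is therefore at least three.
\end{proof}

To apply the lemma to both agents, we count only the factors that involve both. An irreducible polynomial in $(A,B)$ is \emph{mixed} if it depends on both $A$ and $B$. Let $\nu(f)$ be the degree in $A$ of the product of the mixed essential factors of $f$. Clearly $\nu(f)\le\deg_Af$.

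\begin{corollary}\label{cor:growth}
\leavevmode
\begin{enumerate}
\item[(i)] If $P$ is sign-monotone on $\K_C$ and takes both signs on $\K_r$, then $\deg\core(P)\ge3^{C-r}$.
\item[(ii)] Let $f$ on $\K_C\times\K_C$ be sign-monotone in $A$, and let $-f$ be sign-monotone in $B$. If the restriction $f_0$ of $f$ to $\K_j\times\K_l$ is nonzero, then $\nu(f)\ge3^{(C-j)+(C-l)}\,\nu(f_0)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Remove one label at a time. Every intermediate restriction is nonzero, and restriction never increases degree.

For (i), Lemma~\ref{lem:triple} shows that at each step the cube of the new core divides the restriction of the old core. The last core has degree at least one.

For (ii), at each step the cube of every new mixed essential factor divides the restriction of the old core. When the removed label belongs to $B$, apply the lemma to $-f$ with the arguments exchanged. An old factor that depends on only one argument restricts to a nonzero polynomial in that argument, which has no mixed factor. So the product of these cubes divides the restriction of the product of the old mixed factors. Thus $\nu$ drops by a factor of at least three at each step.
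\end{proof}

\section{The Lower Bound}\label{sec:lower}

\begin{theorem}[Main Theorem]\label{thm:lower}
Fix an environment and a $T$-task scoring rule, which may know the environment and see the ground truth.
\begin{enumerate}
\item[(a)] Suppose that $k<C$, the rule is sound, and $T<9^{C-k}$. Then $D(A,B)=0$ whenever at least one of $A,B$ uses at most $k$ labels.
\item[(b)] Let $k$ be arbitrary and $1\le r<C$. Suppose that the rule is ordinally truthful and $T<9^{C-r}$. Then $D(A,B)=0$ whenever each of $A,B$ uses at most $r$ labels.
\end{enumerate}
\end{theorem}

For part (b), it is enough to find one mixed essential factor on $\K_r\times\K_r$ and triple it $2(C-r)$ times. Part (a) needs more work, because the margin may vanish on $\K_k\times\K_k$ even though some agent beats a spammer. There we use the transitivity of the quality order to transfer a degree bound from one agent to the other. We start with the shorter proof.

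\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Suppose that $D$ is nonzero at a pair of channels that each use at most $r$ labels. Then $g=\core(D)$ is also nonzero there. By Lemma~\ref{lem:core}, $g$ is sign-monotone in $A$ and $-g$ is sign-monotone in $B$.

For a permutation matrix $\sigma$, the channels $A$ and $A\sigma$ are garblings of each other. Hence $D(A\sigma,B)D(A,B)\ge0$. By invariance, $g(A\sigma,B)$ is a positive constant multiple of $g(A,B)$. The same holds for relabelings of $B$. So the restriction $g_0$ of $g$ to $\K_r\times\K_r$ is nonzero.

Since $D(A,B)D(B,A)\le0$, invariance shows that $g(B,A)$ is a negative constant multiple of $g(A,B)$. The same is then true of $g_0$, and, by invariance again, of $\core(g_0)$. Therefore $\core(g_0)$ vanishes identically on the diagonal $A=B$, and so does one of its irreducible factors. That factor is mixed, since a nonzero polynomial in one argument cannot vanish on the whole diagonal. Thus $\nu(g_0)\ge1$, and Corollary~\ref{cor:growth}(ii) gives
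\[T\ge\deg_AD\ge\deg_Ag\ge\nu(g)\ge9^{C-r}.\qedhere\]
\end{proof}

For part (a), we need to know that garbling relates open sets of channels.

\begin{claim}\label{claim:open}
Let $k\le C$ and $j,l\in\{k,C\}$.
\begin{enumerate}
\item[(i)] Let $X$ be interior to $\K_j$. Every channel in $\K_j$ close enough to $X$ is a garbling of every channel in $\K_l$ close enough to the perfect channel $I$.
\item[(ii)] If $A\in\K_C$ has rank $k$, then its garblings include a nonempty open subset of $\K_k$.
\end{enumerate}
\end{claim}

\begin{proof}
(i) Let $X'$ be close to $X$ and let $Y$ be close to $I$. Merging all labels above $k$ into label $1$ garbles $Y$ into a $k\times k$ matrix $\bar Y$ close to the identity. The $k\times j$ matrix $S=\bar Y^{-1}X'$ has row sums one. It is close to $X$, so it is positive. Finally, $X'=\bar YS$.

(ii) Since $A$ has a right inverse, $S\mapsto AS$ maps the affine hull of the $C\times k$ transition matrices onto the affine hull of $\K_k$. A surjective affine map is open.
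\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Suppose that the conclusion fails. A quality is invariant under relabeling. So relabeling an agent's reports, or replacing $D(A,B)$ by $-D(B,A)$, preserves soundness and the degree bounds. We may therefore assume that the restriction $D_0$ of $D$ to $\K_C\times\K_k$ is nonzero. Let $g=\core(D_0)$. We will show that $\nu(D_0)\ge3^{C-k}$. Corollary~\ref{cor:growth}(ii) then gives
\[T\ge\nu(D)\ge3^{C-k}\,\nu(D_0)\ge9^{C-k},\]
which is a contradiction.

\paragraph{Every essential factor of $D_0$ is mixed}
Suppose that $p(A)$ is an essential factor, and write $D_0=p^mq$ with $p\nmid q$. As a polynomial in $B$, $q$ has a coefficient that $p$ does not divide. Fact~\ref{fact:sign} gives an interior point $A_0$ of $\K_C$ where $p(A_0)=0$, $\nabla p(A_0)\ne0$, and $q(A_0,\cdot)$ is a nonzero polynomial. Choose $B\in\K_k$ close to $I$ with $q(A_0,B)\ne0$. Then $D_0(\cdot,B)$ takes both signs arbitrarily near $A_0$. But all channels near $A_0$ are garblings of $B$ by Claim~\ref{claim:open}(i), so soundness gives $D_0(\cdot,B)\le0$ there. This is a contradiction.

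The same argument, with $A\in\K_C$ close to $I$, excludes an essential factor $p(B)$. Hence $\nu(D_0)=\deg_Ag$.

\paragraph{One threshold of the quality has high degree}
Choose an interior $A^*\in\K_C$ of rank $k$ such that $D_0(A^*,\cdot)$ is a nonzero polynomial. Define $P(X)=-D(A^*,X)$ for $X\in\K_C$. By soundness,
\begin{equation}\label{eq:P}
P(X)>0\ \Rightarrow\ Q(X)>Q(A^*),\qquad P(X)<0\ \Rightarrow\ Q(X)<Q(A^*).
\end{equation}
So $P$ is sign-monotone. Its restriction $P_0$ to $\K_k$ is nonzero. By Claim~\ref{claim:open}, $P_0\ge0$ on one nonempty open set and $P_0\le0$ on another. Thus $P_0$ takes both signs, and Corollary~\ref{cor:growth}(i) gives
\[\deg\core(P)\ge3^{C-k}.\]

\paragraph{The same threshold appears in the first argument}
Let $p(B)$ be an essential factor of $P_0$. It does not divide $g$, since all irreducible factors of $g$ are mixed. So $g$, as a polynomial in $A$, has a coefficient that $p$ does not divide. By Fact~\ref{fact:sign} and the remark after it, there is an interior point $B^*$ of $\K_k$ such that $g(\cdot,B^*)$ is a nonzero polynomial and $P_0$ takes both signs in every neighborhood of $B^*$. We claim that
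\begin{equation}\label{eq:same}
g(X,B^*)\,P(X)\ge0\qquad\text{for all }X\in\K_C.
\end{equation}
Suppose that $g(X,B^*)>0>P(X)$. Then the set
\[\{(X',B')\in\K_C\times\K_k:\ g(X',B')>0,\ P(X')<0,\ P(B')>0\}\]
is open and nonempty. It therefore contains a point where $D_0\ne0$, and at that point $D_0>0$. Soundness and \eqref{eq:P} give
\[Q(X')>Q(B')>Q(A^*)>Q(X'),\]
which is impossible. The case $g(X,B^*)<0<P(X)$ is the same with all inequalities reversed. This proves \eqref{eq:same}.

By invariance, $g(\cdot,B^*)$ has the same core as $P$. Hence $\nu(D_0)=\deg_Ag\ge\deg\core(P)\ge3^{C-k}$, as required.
\end{proof}

\section{The Cube-Root Rule}\label{sec:upper}

For a non-negative vector $a\in\mathbb R^k$, let $\mu_m(a)=\sum_{i\in[k]}\pi_i\,a(i)^m$. Our quality is
\[Q_3(A)=\sum_{x\in[C]}\mu_3(a_x)^{1/3}.\]
Sibson's mutual information of order three between $G$ and the report is $\frac32\log Q_3(A)$. A spammer has $Q_3=1$, and the perfect agent has $Q_3=\sum_i\pi_i^{1/3}>1$.

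To see that $Q_3$ is a quality, let $\varphi$ be any function on the non-negative orthant that is subadditive and homogeneous of degree one. Then
\begin{equation}\label{eq:dpi}
\sum_y\varphi\Big(\sum_xS(x,y)\,a_x\Big)\le\sum_{x,y}S(x,y)\,\varphi(a_x)=\sum_x\varphi(a_x).
\end{equation}
Minkowski's inequality lets us take $\varphi=\mu_3^{1/3}$.

The construction has two ingredients. The first is a polynomial with the sign of a sum of cube roots. The second measures $\mu_3(a_x)$ without the ground truth.

\begin{lemma}[Removing cube roots]\label{lem:norm}
For each $m\ge2$ there is a real homogeneous polynomial $N_m$ of degree $3^{m-2}$ such that, for all $t\in\mathbb R^m$,
\[N_m(t_1^3,\dots,t_m^3)=(t_1+\dots+t_m)\,\Lambda(t),\qquad\Lambda(t)\ge0.\]
If $\sum_it_i\ne0$ and $\Lambda(t)=0$, then at least three of the $t_i$ have the same strict sign as $\sum_it_i$.
\end{lemma}

For example, $N_2=u_1+u_2$ and $N_3=(u_1+u_2+u_3)^3-27u_1u_2u_3$.

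\begin{proof}
Let $\omega$ be a primitive cube root of unity, and consider
\[W(t)=\prod_{j_2,\dots,j_m\in\{0,1,2\}}\big(t_1+\omega^{j_2}t_2+\dots+\omega^{j_m}t_m\big).\]
For $i\ge2$, replacing $t_i$ by $\omega t_i$ permutes the factors. Replacing $t_1$ by $\omega t_1$ permutes them and multiplies the product by $\omega^{3^{m-1}}=1$. So every exponent in $W$ is a multiple of three. Complex conjugation also permutes the factors, so the coefficients are real. Hence $W(t)=N_m(t_1^3,\dots,t_m^3)$ for a real homogeneous $N_m$ of degree $3^{m-2}$.

For real $t$, the factors other than $\sum_it_i$ come in conjugate pairs, so their product $\Lambda(t)$ is non-negative. Each of them has the form $\Sigma_0+\omega\Sigma_1+\omega^2\Sigma_2$, where the $\Sigma_j$ are the sums of the $t_i$ over the three parts of a partition of $[m]$. Such a factor is zero only if $\Sigma_0=\Sigma_1=\Sigma_2=\frac13\sum_it_i$. If this value is nonzero, each part contains a term of its sign.
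\end{proof}

A \emph{panel} consists of two distinct peers and, for each of them, a map from $[C]$ to $[k]$. Let $Z,Z'\in[k]$ be the images of their reports. Define the $k\times k$ matrices
\[M(z,z')=\Pr[Z=z,Z'=z'],\qquad M_x(z,z')=\Pr[Z=z,Z'=z',X_1=x],\]
and put
\[u_x=\one^\top M_x\adj(M)M_x\adj(M)M_x\one,\qquad v_x=\det(M)\,\one^\top M_x\adj(M)M_x\one.\]
Both are polynomials of degree $2k+1$ in the joint distribution of the reports. Define $u'_x$ and $v'_x$ in the same way for agent $2$.

\begin{lemma}[Moments from peers]\label{lem:moments}
For every panel, $u_x=\det(M)^2\mu_3(a_x)$ and $v_x=\det(M)^2\mu_2(a_x)$. If two peers are informative, then some panel has $\det(M)\ne0$.
\end{lemma}

\begin{proof}
Let $R,R'$ be the $k\times k$ channels of $Z,Z'$, and let $\Pi=\diag(\pi)$. Conditional independence gives $M=R^\top\Pi R'$ and $M_x=R^\top\Pi\diag(a_x)R'$. If $R$ and $R'$ are invertible, then
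\[\one^\top(M_xM^{-1})^{m-1}M_x\one=\one^\top R^\top\Pi\diag(a_x)^mR'\one=\mu_m(a_x),\]
because $R\one=R'\one=\one$. Multiplying by $\det(M)^2$ gives the two identities. They extend to singular $R,R'$ by continuity.

An informative peer's channel has $k$ linearly independent columns $r_1,\dots,r_k$. Write $\one=\sum_ic_ir_i$, and pick $j$ with $c_j\ne0$. Map the label of $r_i$ to $i$, and map all remaining labels to $j$. The resulting channel has the columns $r_i$ for $i\ne j$, together with $\one-\sum_{i\ne j}r_i$. These are independent because $c_j\ne0$. Doing this for both peers makes $M$ invertible.
\end{proof}

\paragraph{Cube-Root Rule} The rule is given $k\le C$. It uses $n\ge4$ agents and $T\ge(2k+1)9^{C-1}$ tasks.
\begin{description}
\item[Report] Every agent reports one label for each task.
\item[Score] Let $d$ be the unbiased estimator, from Observation~\ref{obs:poly}, of
\[\sum_{\text{panels}}N_{2C}(u_1,\dots,u_C,-u'_1,\dots,-u'_C).\]
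Set $s_1=d/2$ and $s_2=-d/2$.
\end{description}

The estimator exists because $N_{2C}$ has degree $3^{2C-2}=9^{C-1}$ and its arguments have degree $2k+1$.

\begin{theorem}[Matching upper bound]\label{thm:upper}
The Cube-Root Rule is detail-free, and it is sound for $Q_3$ in every environment. If two peers are informative, then the following hold.
\begin{enumerate}
\item If $Q_3(A)\ne Q_3(B)$ and the better agent uses at most two labels, then she beats the other agent.
\item Let $J_1,J_2\subseteq[C]$ be nonempty and not both singletons. Then $D(A,B)\ne0$ for almost every pair of channels $A,B$ that use only labels in $J_1,J_2$ respectively. In particular, almost every channel beats a given spammer.
\item The perfect agent beats a spammer for almost every prior, and for every prior if $k=2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $t\in\mathbb R^{2C}$ have the entries $\mu_3(a_x)^{1/3}$ and $-\mu_3(b_x)^{1/3}$ for $x\in[C]$. By Lemmas~\ref{lem:norm} and \ref{lem:moments} and the homogeneity of $N_{2C}$,
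\[D(A,B)=\Big(\sum_{\text{panels}}\det(M)^{2\cdot9^{C-1}}\Big)\,\Lambda(t)\,\big(Q_3(A)-Q_3(B)\big).\]
This proves soundness. With two informative peers the first factor is positive.

If the better agent uses at most two labels, then at most two entries of $t$ have the sign of $\sum_it_i$. So $\Lambda(t)>0$, which proves item 1.

For item 2, suppose without loss of generality that $|J_1|\ge2$. Let $A$ use two labels of $J_1$ to report whether $G=1$, and let $B$ be a spammer with a label in $J_2$. Then
\[Q_3(A)=\pi_1^{1/3}+(1-\pi_1)^{1/3}>1=Q_3(B),\]
so $D(A,B)>0$ by item 1. Thus $D$ is a nonzero polynomial on this product of polytopes, and its zeros have measure zero. A spammer has minimum quality, so whenever she does not tie, she loses.

For item 3, the margin of the perfect agent against a spammer is a positive multiple of $N_{2C}$ evaluated at $\pi_1,\dots,\pi_k$, one entry $-1$, and zeros. This is a polynomial in $\pi$. By Lemma~\ref{lem:norm} it is positive at $\pi=(\frac12,\frac12,0,\dots,0)$, so it is nonzero for almost every prior. The case $k=2$ follows from item 1.
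\end{proof}

Theorems~\ref{thm:lower}(a) and \ref{thm:upper} differ by the factor $(2k+1)9^{k-1}$, which does not depend on $C$. For fixed $k$, the number of tasks that a sound rule needs to beat a spammer is therefore $\Theta(9^C)$.

\subsection{Three Variants}

\paragraph{A single peer} One peer is enough if quality is measured against her report instead of the ground truth.

\begin{proposition}\label{prop:three}
For every $k$, there is a detail-free rule with three agents and $3\cdot9^{C-1}$ tasks that does not depend on $k$ and is sound for
\[\widetilde Q(A)=\sum_x\Big(\sum_z\Pr[X_1=x,X_3=z]^3\Big)^{1/3}.\]
If $X_3$ is not independent of $G$, then items 1 and 2 of Theorem~\ref{thm:upper} hold with $\widetilde Q$ in place of $Q_3$.
\end{proposition}

\begin{proof}
By \eqref{eq:dpi}, $\widetilde Q$ is a quality. Estimate $N_{2C}(u,-u')$ with $u_x=\sum_z\Pr[X_1=x,X_3=z]^3$ and the analogous $u'_x$. These arguments have degree three. Soundness and item 1 follow from Lemma~\ref{lem:norm}.

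For item 2, choose a state $i$ such that the law of $X_3$ given $G=i$ differs from its law given $G\ne i$. Let $A$ report whether $G=i$. The two vectors $\Pr[X_1=x,X_3=\cdot\,]$ are not parallel, so Minkowski's inequality is strict and $A$ has higher quality than a spammer. The rest of the proof is unchanged.
\end{proof}

So Theorem~\ref{thm:lower}(b) with $r=2$ is tight within a factor of $27$ for every $k$, including $k=C$.

\paragraph{Allowing ties at unused labels} The exponential cost comes entirely from judging agents who leave labels unused. Consider the $\chi^2$ quality
\[Q_2(A)=\sum_{x:\,a_x\ne0}\frac{\mu_2(a_x)}{\mu_1(a_x)}.\]
It satisfies \eqref{eq:dpi} because $\mu_2/\mu_1$ is convex and homogeneous of degree one.

\begin{proposition}\label{prop:linear}
For $k\le C$ and $n\ge4$, there is a detail-free rule with $2C+2k$ tasks that is sound for $Q_2$. With two informative peers, it ties exactly when $Q_2(A)=Q_2(B)$ or one of the two agents leaves a label unused.
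\end{proposition}

\begin{proof}
Let $w_x=\Pr[X_1=x]=\mu_1(a_x)$ and $w'_x=\Pr[X_2=x]$. Estimate
\[\sum_{\text{panels}}\ \sum_x\big(v_xw'_x-v'_xw_x\big)\prod_{y\ne x}w_yw'_y,\]
which has degree $(2k+1)+(2C-1)$. By Lemma~\ref{lem:moments}, it equals
\[\Big(\sum_{\text{panels}}\det(M)^2\Big)\Big(\prod_xw_xw'_x\Big)\big(Q_2(A)-Q_2(B)\big).\]
The identity also holds when a label is unused, since both sides are then zero.
\end{proof}

\paragraph{Screening one agent} A platform may only want spammers to lose money. Fix an environment, and let $P(A)$ be agent $1$'s expected payment. The payment \emph{screens} if $P$ is negative for every spammer, positive for some channel, and sign-monotone. The last condition says that no lie turns an expected loss into an expected profit. With only one agent to judge, the base drops from nine to three.

\begin{proposition}
Let $k\le C$. Every payment that screens needs at least $3^{C-k}$ tasks. For each $\tau>1$, there is a detail-free payment with $(2k+1)3^{C-1}$ tasks that screens whenever two peers are informative and $\sum_i\pi_i^{1/3}>\tau$.
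\end{proposition}

\begin{proof}
A screening payment is positive at some interior channel of $\K_C$. By Claim~\ref{claim:open}(i), it is non-negative on a nonempty open subset of $\K_k$. It is also negative at a spammer in $\K_k$. So it takes both signs on $\K_k$, and Corollary~\ref{cor:growth}(i) gives the lower bound.

For the upper bound, pay an unbiased estimator of
\[\sum_{\text{panels}}N_{C+1}\big(u_1,\dots,u_C,-\tau^3\det(M)^2\big).\]
By Lemmas~\ref{lem:norm} and \ref{lem:moments}, its expectation is a non-negative multiple of $Q_3(A)-\tau$. Only one argument of $N_{C+1}$ can be negative, so the expectation is strictly negative whenever $Q_3(A)<\tau$. This includes every spammer. The expectation is thus a nonzero polynomial, and it is positive almost everywhere on the nonempty open set where $Q_3(A)>\tau$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:con}

For a pair of agents, the soundness of the DMI scoring rule extends to scales with more labels than states. If the rule must ever beat a spammer, the number of tasks rises from $2C$ to $\Theta(9^C)$ for a fixed number of states. Access to the ground truth does not lower this order, so the cost comes from requiring the sign of the margin to be exactly right.

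Three questions remain. First, our bounds for beating a spammer are far apart when $k$ is close to $C$. We do not know whether $9^{C-k}\,\mathrm{poly}(C)$ tasks suffice. Second, the Cube-Root Rule can compare every pair of agents on one batch of tasks, but it gives a separate statistic for each pair, whereas DMI gives one score to each agent. Our lower bound applies to rules of both kinds, and we do not know the cost of the second kind when $k<C$. Third, the Cube-Root Rule may tie agents of different quality on a set of measure zero. We do not know whether another quality avoids these ties.

The Cube-Root Rule is meant to show that the lower bound is tight, and we make no claim about its variance. In practice, the lower bound suggests matching the scale to the number of states, accepting an approximate guarantee, or letting the number of tasks be random.

\appendix

\section{Additional proof}\label{app}

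\begin{proof}[Proof of Fact~\ref{fact:sign}]
By continuity, $p$ has opposite signs at two interior points. Choose affine coordinates $(y,t)$, with $t$ a single real variable, in which these points are $(y_0,t_0)$ and $(y_0,t_1)$. For every $y$ near $y_0$, the segment from $(y,t_0)$ to $(y,t_1)$ lies in the interior, and $p$ has opposite signs at its ends. So the segment contains a zero of $p$.

The polynomial $p$ is irreducible, has positive degree in $t$, and does not divide $q$. By Gauss's lemma, $p$ and $q$ are coprime in $\mathbb R(y)[t]$. Clearing denominators in B\'ezout's identity gives polynomials $\alpha,\beta$ and a nonzero polynomial $\rho(y)$ with
\[\alpha p+\beta q=\rho(y).\]
Choose $y$ near $y_0$ with $\rho(y)\ne0$. At a zero of $p$ on the corresponding segment, $q$ is nonzero.
\end{proof}

\end{document}
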